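# Model Checking Parameterized Shared-Memory Systems Beyond Pushdown Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far up the pushdown hierarchy liveness stays decidable for networks in which one leader and arbitrarily many anonymous contributors share a finite-valued read/write register. Properties are Büchi conditions on the actions of the leader, and no fairness is assumed. For pushdown processes the problem is known to be PSPACE-complete.

We prove that it remains decidable when the leader, the contributors, or both are vector addition systems instead. With finite-state contributors it is decidable for higher-order pushdown leaders (without collapse) of every order. It is $m$-EXPTIME-complete for each fixed order $m\ge3$, and EXPTIME-hard and in 2-EXPTIME for order 2. All other combinations involving order at least 2 are $\Sigma^1_1$-complete, although safety is decidable for them. This already holds for a fixed finite-state leader with order-2 contributors, and for an order-2 leader with a fixed one-counter contributor.

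## 1 Introduction

We consider liveness verification for the *non-atomic networks* of Hague [11]. A network has one *leader* and an arbitrary finite number of identical *contributors*. They communicate through one register with finitely many values. A process can read or write the register in one step, but cannot lock it.

Durand-Gasselin, Esparza, Ganty and Majumdar [7] showed that liveness is NP-complete for finite-state contributors and a finite-state or pushdown leader. When all processes are pushdown machines, they proved it PSPACE-hard and in NEXPTIME. Fortin, Muscholl and Walukiewicz [10] lowered the upper bound to PSPACE. Safety is decidable for many more machines [14], including vector addition systems with states (VASS) and, by [12], pushdown machines of every order. We know of no corresponding results for liveness.

In this paper we settle the decidability of liveness for every combination of finite-state machines (FSM), pushdown machines (PDM), VASS, and higher-order pushdown machines without collapse. In the table, orders are fixed, "-c" means complete, and the bold entries are proved here.

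| Leader \ Contributors | FSM | PDM | VASS | order $\ge2$ |
|---|---|---|---|---|
| FSM | NP-c [7] | **NP-c** | **decidable** | **Σ¹₁-c** |
| PDM | NP-c [7] | PSPACE-c [10] | **decidable** | **Σ¹₁-c** |
| VASS | decidable (the network is a VASS) | **decidable** | **decidable** | **Σ¹₁-c** |
| order 2 | EXPTIME-hard [8], **in 2-EXPTIME** | **Σ¹₁-c** | **Σ¹₁-c** | **Σ¹₁-c** |
| order $m\ge3$ | **m-EXPTIME-c** | **Σ¹₁-c** | **Σ¹₁-c** | **Σ¹₁-c** |

We leave open the exact complexity of the decidable VASS cases, and of order-2 leaders with finite-state contributors.

The close agreement between safety and liveness found in [7, 10] thus ends above order 1. In a finite run, enough copies of a contributor can meet any demand for a value it writes. In an infinite run, $k$ copies multiply the supply only by $k$. This suffices for processes that can behave periodically. An order-2 process can make its demand grow, and then growth rates matter.

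Our positive results rest on a Rotation Lemma, which shows how finitely many contributors can serve the leader forever. For processes with periodic witnesses, it reduces liveness to safety without bounding the stacks of the contributors (Section 3). For finite-state contributors and an arbitrary leader, it turns liveness into a boundedness condition on the leader (Section 4). For undecidability, we let each error in a guessed computation raise the ratio of demand to supply by a factor of at least $5/4$, so that any population can afford only finitely many errors (Section 5).

*Related Work.* The Copycat Lemma and the abstraction of populations by sets of states come from [9, 7]. Chini, Meyer and Saivasan [5] describe the cycles of finite-state networks by components that write the values they read. Our criteria extend that idea to infinite-state processes and to non-periodic leaders. Supporting loops and alternating groups of copies appear in [10].

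Boundedness conditions on higher-order pushdown machines are decidable by Barozzini, Clemente, Colcombet and Parys [2]. To get the time bound we need, the appendix adapts Walukiewicz's game reduction [18] (see [4] for higher orders), progress measures [13], and the link between boundedness and $\omega$-regular conditions of Colcombet and Fijalkow [6].

Majumdar, Thinniyam and Zetzsche [15] separate safety from liveness at order 2 for asynchronous programs. There, tasks are counted exactly, whereas anonymous contributors count only up to an unknown factor. Generating exponentially large unary numbers at order 2 for an undecidability proof goes back to Zetzsche [19]. Charging a constant factor per error is familiar from probabilistic Büchi automata [1].

## 2 Formal Model: Non-Atomic Networks

### 2.1 Processes and machines

Fix a finite set $\mathcal G$ of values. A *process* is a labelled transition system with an initial configuration. Its actions are reads $r(g)$ and writes $w(g)$ for $g\in\mathcal G$, and two *local* actions: the silent action $\tau$ and the accepting action $\top$.

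A 0-stack is a symbol, and a $j$-stack is a nonempty sequence of $(j-1)$-stacks. A machine of *order* $m$ has finitely many states and an $m$-stack. A rule inspects the state and the top symbol, executes an action, changes the state, and performs one of the following operations, where $1\le j\le m$:

- rewrite the top symbol;
- $\mathrm{push}_j$: duplicate the topmost $(j-1)$-stack;
- $\mathrm{pop}_j$: delete the topmost $(j-1)$-stack, provided it is not alone in its $j$-stack.

We write $\mathtt{PDM}_m$ for this class. Up to polynomial translations, $\mathtt{PDM}_0=\mathtt{FSM}$ and $\mathtt{PDM}_1=\mathtt{PDM}$. A $\mathtt{VASS}$ has finitely many states and nonnegative counters, which it can increment and decrement but not test for zero.

### 2.2 The model-checking problem

A run of the $(D,C)$-*network* interleaves a run of the leader $D$ with finite or infinite runs of $k$ copies of the contributor $C$, for some finite $k\ge1$. A read $r(g)$ is allowed only if the most recent write was $w(g)$. The network is *live* if the leader executes $\top$ infinitely often in some run. The problem $\mathtt{MC}(\mathtt D,\mathtt C)$ is:

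**Given:** machines $D\in\mathtt D$ and $C\in\mathtt C$.
**Decide:** is the $(D,C)$-network live?

A Büchi property of the leader's reads and writes is handled by a product with $D$, as in [7]. Our lower bounds do not depend on local actions. In the runs built for them, each write is directly followed by the reads that use it, so $\tau$ and $\top$ can be replaced by writes of values that nobody reads.

**Lemma 1 (Copycat Lemma [9]).** *Given a finite run and a prefix of the steps of one contributor, we can add a contributor that executes exactly this prefix, without affecting the other processes or the final register value.*

The new contributor makes each step directly after the old one.

A leader is *normal* if it never reads the value of its own most recent read or write. Such a leader has the following property.

> **(F)** Between two reads of $g$ by the leader, some contributor writes $g$.

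To make a leader normal, store the last value accessed in its state and relabel the offending reads by $\tau$. Live runs remain live. Conversely, take a live run of the new network. Move each maximal block of local leader steps to just after the leader's preceding read or write, or to the start if there is none. If a block is infinite, discard all later contributor steps. The relabelled steps can now be turned back into reads. So we may assume normality in our upper bounds.

### 2.3 The Rotation Lemma

Let $A,K\subseteq\mathcal G$. Take finitely many nonempty words of actions that together write every value in $K$ and read only values in $A\cup K$. An *$(A,K)$-team of thickness $c$* on these words contains, for each word $v$ and each factorization $v=v'v''$ with $v''\neq\varepsilon$, a separate group of $c$ contributors that can execute $v''v^\omega$. If every member takes one step, the members again form such a team.

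**Lemma 2 (Rotation Lemma).** *Suppose that after some finite run the leader, taken alone, can execute the infinite word $x$, and that the contributors include disjoint teams of thickness $c$. For each value $g$ read in $x$, let $x$ be cut into nonempty finite factors, called $g$-windows, such that:*

1. *each $g$-window has fewer than $c$ reads of $g$;*
2. *each $g$-window is assigned to an $(A,K)$-team such that $g\in K$ and the window writes every value in $A$.*

*If no team is used for two different values $g$, the run can be continued so that the leader executes $x$.*

*Proof.* During each $g$-window assigned to it, a team moves every member exactly once, as follows.

(i) Members about to read a value of $A$ do so directly after the leader writes it.

(ii) Each read of $g$ by the leader is directly preceded by a write of $g$ by a member. At least $c$ members are about to write $g$, so one is left over.

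(iii) At the end of the window, for each $h\in K$, a member that has not moved writes $h$, and the members still waiting for $h$ read it. All remaining members are about to write or to take a local step, and now do so.

Between two leader steps, schedule first the steps (i) of all teams, then their blocks (iii), and last the single write (ii), if any. Every read then finds its value. ∎

## 3 MC(D, C) is decidable for FSMs, PDMs and VASS

For a process $P$, a set $X$ of actions and $R\subseteq\mathcal G$, let $\mathrm{Rec}_P(X,R)$ be the set of configurations from which $P$, taken alone, has an infinite run that reads only values in $R$ and executes every action of $X$ infinitely often. We say that $P$ has the *lasso property* if such a run can always be chosen with a label of the form $uv^\omega$.

**Lemma 3.** *Let $D$ be normal, and let $D$ and $C$ have the lasso property. The network is live iff there are $K,W\subseteq\mathcal G$ and a finite run at whose end:*

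*(a) the leader is in $\mathrm{Rec}_D(\{\top\}\cup\{w(a):a\in W\},\,K)$;*

*(b) for each $g\in K$, some contributor has already written $g$ and is in $\mathrm{Rec}_C(\{w(g)\},\,K\cup W)$.*

*Proof.* (⇒) In a live run, let $K$ and $W$ be the sets of values written infinitely often by contributors and by the leader, respectively. By (F), the leader eventually reads only values in $K$. If $K\ne\emptyset$, the register eventually holds only values in $K\cup W$. Each $g\in K$ is written infinitely often by a single contributor. So a sufficiently long prefix satisfies (a) and (b).

(⇐) Let $uv^\omega$ and $u_gv_g^\omega$ witness (a) and (b). For each $g\in K$, Lemma 1 provides any number of contributors ready to execute $u_gv_g^\omega$. It also provides any number of *spares* stopped just before $w(g)$.

We form $|K|$ disjoint $(W,K)$-teams of thickness $|v|+1$ on the words $v_g$. Each future member has to execute a fixed finite word that reads only values in $K\cup W$. We move the members one after another. A read of a value in $K$ is served by a spare. For a value in $W$, we advance the leader along $uv^\omega$ until it writes that value, serving its own reads by spares. Finally we advance the leader in the same way to the end of a copy of $v$.

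This schedule is finite and does not depend on the number of spares, so we can provide enough of them. Now apply Lemma 2 to $v^\omega$, with the copies of $v$ as windows. ∎

**Lemma 4.** *FSMs, PDMs and VASS have the lasso property. For $X\neq\emptyset$, each such machine can be effectively extended, within its class, by a silent test that can succeed exactly from the configurations in $\mathrm{Rec}(X,R)$. For FSMs and PDMs the construction is polynomial.*

*Proof.* An infinite run of a PDM has infinitely many positions whose stack height is at most that of all later positions. Infinitely many of them agree on the state $q$ and the top symbol $\gamma$. Choose two between which the actions of $X$ occur as a subsequence, in some fixed order. The factor between them can be repeated forever.

The pairs $(q,\gamma)$ that admit such a factor with reads in $R$ are computable in polynomial time by pushdown reachability [3]. The test silently simulates the machine, with reads restricted to $R$, until it meets such a pair. FSMs are a special case.

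For a VASS, Dickson's lemma gives infinitely many positions with the same state and nondecreasing counters, and we choose a factor as before. The set $\mathrm{Rec}(X,R)$ is upward closed. Valk and Jantzen [17] compute, for a Petri net and a set of transitions, the minimal markings from which all these transitions can fire infinitely often in one run. Delete the rules that read outside $R$, and apply this result to each choice of one rule per action of $X$. We obtain the minimal elements of $\mathrm{Rec}(X,R)$, and the test subtracts one of them. ∎

**Theorem 1.** *$\mathtt{MC}(\mathtt D,\mathtt C)$ is decidable for all $\mathtt D,\mathtt C\in\{\mathtt{FSM},\mathtt{PDM},\mathtt{VASS}\}$. Moreover, $\mathtt{MC}(\mathtt{FSM},\mathtt{PDM})$ is NP-complete.*

*Proof.* Make the leader normal and guess $K$ and $W$. We express the condition of Lemma 3 as a reachability question.

A contributor may initially choose some $g\in K$ and remember whether it has written $g$. Once it has, it may run the test for (b), write a new value $\mathit{ok}_g$, and stop. The leader may run the test for (a), read all the values $\mathit{ok}_g$, and enter a goal state.

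If the condition holds, the goal is reachable, since Lemma 1 lets us use different contributors for different $g$. Conversely, erasing the new steps from a run that reaches the goal leaves a run satisfying (a) and (b).

By [14], reachability in networks is decidable if both classes are effectively closed under products with finite automata, the contributors' class has decidable reachability, and the leader's class has computable downward closures. All three classes meet these conditions. For an FSM leader and PDM contributors, reachability is in NP [9]. NP-hardness holds already for $\mathtt{MC}(\mathtt{FSM},\mathtt{FSM})$ [7]. ∎

Since reachability for pushdown networks is in PSPACE [9], this reduction also recovers the bound of [10].

## 4 MC(PDMₘ, FSM) is m-EXPTIME-complete for m ≥ 3

Section 4.1 characterizes liveness for finite-state contributors and an arbitrary leader. Sections 4.2 and 4.3 prove the upper and lower bounds.

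### 4.1 Sustainable words

Let $C$ be an FSM with state set $Q$. For $S\subseteq Q$ and $A\subseteq\mathcal G$, consider the sets $K\subseteq\mathcal G$ such that every $g\in K$ is written on a closed walk of $C$ that stays in $S$ and reads only values in $A\cup K$. These sets are closed under union. Let $\Phi_S(A)$ be the largest one.

An infinite word $x$ is *$S$-sustainable* if there is a bound $B$ such that, for every $g$ read in $x$, we can cut $x$ into nonempty finite windows with two properties:

- each window has at most $B$ reads of $g$;
- $g\in\Phi_S(A)$, where $A$ is the set of values written in the window.

**Lemma 5.** *Let $D$ be any normal process. The $(D,C)$-network is live iff, for some $S$, there is a finite run in which contributors visit every state of $S$, and after which the leader, taken alone, can execute an $S$-sustainable word with infinitely many $\top$.*

*Proof.* (⇒) Take a live run with $k$ contributors, and let $S$ be the set of states they visit. Cut the run so late that all of $S$ has been visited and every value the leader still reads is read infinitely often. For each such value $g$, use windows with exactly $|Q|^k+1$ reads of $g$.

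Consider a window in which the leader writes the set $A$. At two of its reads of $g$, the tuple of contributor states is the same. Let $K$ be the set of values written by contributors between these reads. By (F), $g\in K$. So the register holds only values in $A\cup K$ during this interval, while every contributor follows a closed walk in $S$. Hence $g\in K\subseteq\Phi_S(A)$.

(⇐) For each pair $(g,A)$ with $g\in\Phi_S(A)$, the closed walks witnessing $\Phi_S(A)$ define an $(A,\Phi_S(A))$-team of thickness $B+1$. Lemma 1 places its members in the required states. Assign to this team every $g$-window whose set of written values is $A$, and apply Lemma 2. ∎

### 4.2 The upper bound

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The following tool is proved in the appendix. Without the time bound it follows from [2].

**Proposition 1.** *Fix $m\ge1$. Consider an order-$m$ machine of size at most $2^n$, with a set of accepting rules and at most $n$ counters. Each rule increments, resets or ignores each counter, and counters are never tested. One can decide in time $\exp_m(\mathrm{poly}(n))$ whether some run uses accepting rules infinitely often and keeps all counters bounded.*

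**Lemma 6.** *$\mathtt{MC}(\mathtt{PDM}_m,\mathtt{FSM})$ is in $m$-EXPTIME for every fixed $m\ge1$.*

*Proof.* Make the leader normal. We build an order-$m$ machine with two phases.

The first phase simulates the leader and stores the register value and the set $S$ of contributor states visited so far. A contributor rule with source in $S$ may fire if the register allows it, and its target joins $S$. This describes exactly the finite runs of the network, because Lemma 1 provides a contributor in any visited state.

The second phase freezes $S$, guesses $R\subseteq\mathcal G$, and runs the leader alone with reads in $R$. For each $g\in R$ it stores the set $A_g$ of values written in the current $g$-window. It may close this window whenever $g\in\Phi_S(A_g)$. A counter for $g$ is incremented by $r(g)$ and reset when the window closes. We require infinitely many $\top$ in this phase, and infinitely many closings for each $g\in R$. A cyclic index turns these requirements into one Büchi condition.

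The machine has $|\mathcal G|$ counters and is computable in exponential time. By Lemma 5, it has an accepting run with bounded counters iff the network is live. Apply Proposition 1. ∎

### 4.3 The lower bound

**Theorem 2.** *For every fixed $m\ge3$, $\mathtt{MC}(\mathtt{PDM}_m,\mathtt{FSM})$ is $m$-EXPTIME-complete. For $m=2$ it is EXPTIME-hard and in 2-EXPTIME.*

*Proof.* Lemma 6 gives the upper bounds. We use two results of Engelfriet [8]. First, emptiness of order-$m$ automata is $(m-1)$-EXPTIME-complete for $m\geq2$, which gives the hardness for $m=2$. Second, alternating machines with an order-$j$ stack and work space $s(n)\ge\log n$ accept exactly $\bigcup_c\mathrm{DTIME}(\exp_{j+1}(c\,s(n)))$.

Let $m\ge3$. Each language in $m$-EXPTIME is therefore accepted by an alternating machine $M$ with an order-$(m-2)$ stack and a tape of $2^\ell$ cells, where $\ell$ is polynomial in the input length. The input is initially on the tape. The leader will simulate $M$ over and over, using the contributors to compare tape addresses.

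*The log.* The leader's topmost $(m-1)$-stack is a sequence of $(m-2)$-stacks. The last of them is the stack of $M$. Each carries a tag on its top symbol, and the sequence of tags is the *log*. A tag is appended by $\mathrm{push}_{m-1}$ and a rewrite. Stack operations of $M$ are performed on a fresh copy, which is then tagged blank. A *look-back* executes $\mathrm{push}_m$, reads the log backwards with $\mathrm{pop}_{m-1}$, and restores it with $\mathrm{pop}_m$.

A tape is logged as $2^\ell$ records. Each holds an $\ell$-bit address and a letter, which includes the state if the head is there. To simulate a step, the leader logs a rule of $M$, applies its stack operation, and guesses the next tape. Look-backs with polynomially many states check that the first tape is initial, determine the enabled rules, and verify bit by bit that addresses count from $0$ to $2^\ell-1$.

At a universal configuration the leader treats the enabled rules in turn. It notes the current rule in a tag, executes $\mathrm{push}_m$, and returns by $\mathrm{pop}_m$ once that successor is found accepting.

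*Probes.* It remains to check each new record against the records at the same and adjacent addresses of the previous tape. A *probe* is the following look-back.

1. Scan the address $\alpha$ of the last record, writing the value $(i,\alpha_i)$ to the register for each $i\le\ell$.
2. Choose a record of the previous tape that, together with its neighbours and the logged rule, yields the letter of the last record.
3. Scan its address $\beta$, reading the value $(i,\beta_i)'$ from the register for each $i\le\ell$.

The contributor repeatedly reads some value $(i,b)$ and then writes $(i,b)'$.

*Rounds.* In round $N=1,2,\ldots$ the leader adds one counter symbol to its initial 1-stack and executes $\mathrm{push}_m$. It then simulates $M$ above these $N$ symbols. If the simulation accepts, it executes $\mathrm{pop}_m$ and $\top$.

In round $N$, each record after the first tape is probed $N$ times as soon as it is logged. To do so, the leader executes $\mathrm{push}_{m-1}$ and applies $\mathrm{pop}_1$ until it sees a counter symbol. For each counter symbol it performs
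$$\mathrm{push}_m,\quad \mathrm{pop}_{m-1},\quad \text{probe},\quad \mathrm{pop}_m,\quad \mathrm{pop}_1 .$$
It finishes with $\mathrm{pop}_{m-1}$. Since $m\ge3$, the $\mathrm{pop}_1$ operations affect only the extra copy, and the log is preserved.

*Correctness.* If $M$ accepts, the leader guesses correctly and always chooses $\beta=\alpha$. Then $\ell$ contributors answer all probes, and the network is live.

Conversely, take a live run with $k$ contributors, a round $N>k$, and a probed record with address $\alpha$. From the first write of its first probe to the end of its last probe, the register never holds $(i,b)$ with $b\ne\alpha_i$. In this period each contributor therefore writes at most one value $(i,b)'$ with $b\ne\alpha_i$. A probe with $\beta\ne\alpha$ needs such a write after its own step 1. Since $N>k$, some probe has $\beta=\alpha$, so the record is correct. Round $N$ thus traverses an accepting computation tree of $M$. ∎

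For comparison, safety of these networks is in $(m-1)$-EXPTIME for $m\ge2$. As in [7], enumerate the increasing chains of sets $S$. For each chain, the first phase in Lemma 6 has polynomial size, and Engelfriet's emptiness test applies. So for $m\ge3$, liveness costs one exponential more than safety.

## 5 MC(FSM, PDM₂) and MC(PDM₂, PDM) are Σ¹₁-complete

We first build an order-2 machine that turns errors in a computation into excess demand. We then use it once as the contributor and once as the leader.

### 5.1 A price for errors

Consider a nondeterministic machine $M$ with $h\ge1$ counters, zero tests, and a distinguished state $f$. Each rule $\rho$ has an effect $e(\rho)\in\{-1,0,1\}^h$. Call $M$ *recurrent* if, from some configuration, it has a computation that visits $f$ infinitely often.

Recurrence is $\Sigma^1_1$-hard. Given a recursive tree $T\subseteq\mathbb N^*$, let $M$ do the following from $f$. It clears all counters but the first, decodes the first as a sequence $z$, and guesses a number $a$. It checks that $za\in T$, stores the code of $za$, and returns to $f$. This machine is recurrent iff $T$ has an infinite branch, which is a $\Sigma^1_1$-complete question.

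A *block* is a word $a_1^{n_1}\cdots a_h^{n_h}\rho$ such that the counter values $n\in\mathbb N^h$ allow the rule $\rho$. A *segment* is a nonempty sequence of blocks whose rules form a path from $f$ to $f$. Segments form a regular language, since counter values in different blocks are unrelated.

Let $y$ be a prefix of a sequence of segments, with complete blocks $(n^1,\rho_1),\ldots,(n^r,\rho_r)$. Define
$$\delta_i=n^{i+1}-n^i-e(\rho_i),\qquad \kappa(y)=\prod_{1\le i<r}\ \prod_{j=1}^h\frac{2^{\delta_{i,j}}+2^{-\delta_{i,j}}}{2}.$$
A factor is $1$ if $\delta_{i,j}=0$, and at least $5/4$ otherwise. Put $c=4^h$.

**Lemma 7.** *One can construct a finite automaton with parallel edges that reads $y$ backwards and has exactly $c^{|y|}\kappa(y)$ accepting paths.*

*Proof.* Expanding the product gives
$$\kappa(y)=\sum_{\sigma_1,\ldots,\sigma_{r-1}\in\{-1,1\}^h}\ \prod_{1\le i<r}2^{\sigma_i\cdot\delta_i-h}.$$
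Set $\sigma_0=\sigma_r=0$, and distribute the exponent of a summand over the letters of $y$:

- a letter $a_j$ in block $i$ receives $\sigma_{i-1,j}-\sigma_{i,j}$;
- the letter $\rho_i$, for $i<r$, receives $-\sigma_i\cdot e(\rho_i)-h$;
- all other letters receive $0$.

Each of these exponents $p$ lies between $-2h$ and $2$, so $c\,2^p$ is a positive integer.

The automaton guesses the signs, stores $(\sigma_{i-1},\sigma_i)$ while in block $i$, and checks that the zero vectors occur exactly at the two ends. It reads a letter of exponent $p$ on $c\,2^p$ parallel edges. ∎

**Lemma 8 (Generator Lemma).** *One can construct an order-2 machine $U$ with outputs $\mathsf s$ (supply) and $\mathsf d$ (demand) that behaves as follows. It outputs $\mathsf s$ in stage $0$, and then guesses segments one after another. In stage $t\ge1$ it outputs*
$$\mathsf d^{\,c^t\kappa(y_t)}\ \mathsf s^{\,c^t},$$
*where $y_t$ is the prefix of length $t$ of the guessed word. Moreover:*

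*(a) if $M$ is recurrent, some run has infinitely many stages and $\kappa(y_t)=1$ for all $t$;*

*(b) if, for some $k$, a run has $\kappa(y_t)\le k$ in infinitely many stages, then $M$ is recurrent.*

*Proof.* Suppose the topmost 1-stack holds $y$ above a bottom marker. An order-2 machine can output one letter per accepting path of a finite automaton on the reverse of $y$, and restore its stack, by the following recursion. In automaton state $q$ at the bottom marker, it outputs the letter if $q$ is accepting. Otherwise it treats in turn each edge from $q$ labelled by the top letter. It notes the edge on the top symbol, executes $\mathrm{push}_2$ and $\mathrm{pop}_1$, recurses on the target state, and returns by $\mathrm{pop}_2$. A mark identifies the outermost call. Using Lemma 7, and then a one-state automaton with $c$ edges per letter, this produces the stage for $y$.

The machine $U$ silently pushes a whole segment, marking its first and last letters. It repeats $\mathrm{push}_2,\mathrm{pop}_1$ until the first letter is on top. Its 1-stacks are now the new prefixes, with the shortest on top. It produces their stages in order, removing each 1-stack but the longest by $\mathrm{pop}_2$. It then guesses the next segment.

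For (a), guess a computation that starts in $f$ and visits $f$ infinitely often. For (b), infinitely many stages require infinitely many segments. As $\kappa(y_t)$ is nondecreasing, it is bounded, so only finitely many $\delta_i$ are nonzero. From some segment on, the guessed word is a computation of $M$ that visits $f$ infinitely often. ∎

### 5.2 The reductions

**Theorem 3.** *Liveness is $\Sigma^1_1$-complete in each of the following cases:*

1. *a fixed finite-state leader and contributors of order 2;*
2. *a leader of order 2 and a fixed contributor with one counter and no zero test.*

*Hence it is $\Sigma^1_1$-complete for all entries so marked in the table of Section 1.*

*Proof.* Liveness asserts that some infinite sequence satisfies an arithmetical condition, so it is in $\Sigma^1_1$ for all our machines. We reduce from recurrence. Let $\circ$ be a value that nobody reads. We use the inequality $\sum_{0\le i<t}c^i\le c^t$.

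(1) The contributor is $U$, with $\mathsf s$ replaced by $w(a)$ and $\mathsf d$ by $r(a)\,w(\circ)$. The leader executes $(r(a)\,w(\circ)\,\top)^\omega$.

Suppose $M$ is recurrent. Take two groups of $c$ contributors, all following the run from Lemma 8(a). Group 1 first executes stage $0$. Then, for $t=1,2,\ldots$, we schedule two exchanges:

- the $c\cdot c^{t-1}$ writes of group 2 in stage $t-1$ serve the $c^t$ demands of group 1 in stage $t$;
- the first $c^t$ writes of group 1 in stage $t$ serve the demands of group 2 in stage $t$, and its other writes go unread.

After each serving write, the leader and all members of the other group read $a$, and only then write $\circ$. This run is live.

Conversely, take a live run with $k$ contributors. It has infinitely many writes of $a$, so some contributor completes infinitely many stages. For $t\ge1$, consider the first contributor to complete the demands of stage $t$. At that moment no contributor has begun the supply of stage $t$, so $a$ has been written at most $kc^t$ times. Each read by this contributor needed a separate write, because it writes $\circ$ after reading. Its guessed word therefore has $\kappa(y_t)\le k$. The same contributor is first for infinitely many $t$, and Lemma 8(b) applies.

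(2) The leader is $U$, with $\mathsf s$ replaced by $w(a)$ and $\mathsf d$ by $r(b)\,w(\circ)\,\top$. The contributor has two loops. One executes $r(a)\,w(\circ)$ and increments the counter. The other decrements the counter and executes $w(b)$. This contributor is both a PDM and a VASS.

If $M$ is recurrent, the leader follows the run from Lemma 8(a), and $c$ contributors read each write of $a$. Stage $t-1$ gives them $c^t$ increments in total, which pay for the demands of stage $t$. So the network is live.

Conversely, in a live run with $k$ contributors the leader completes every stage. When it completes the demands of stage $t$, it has written $a$ at most $c^t$ times. Each contributor has incremented at most once per such write, so $b$ has been written at most $kc^t$ times. Thus $\kappa(y_t)\le k$ for all $t$, and Lemma 8(b) applies. ∎

## References

1. C. Baier, N. Bertrand, M. Größer. On decision problems for probabilistic Büchi automata. FoSSaCS 2008.
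2. D. Barozzini, L. Clemente, T. Colcombet, P. Parys. Cost automata, safe schemes, and downward closures. ICALP 2020; arXiv:2004.12187.
3. A. Bouajjani, J. Esparza, O. Maler. Reachability analysis of pushdown automata: application to model-checking. CONCUR 1997.
4. C. Broadbent, A. Carayol, M. Hague, A. Murawski, C.-H. L. Ong, O. Serre. Collapsible pushdown parity games. arXiv:2010.06361.
5. P. Chini, R. Meyer, P. Saivasan. Complexity of liveness in parameterized systems. FSTTCS 2019; arXiv:1909.12004.
6. T. Colcombet, N. Fijalkow. The bridge between regular cost functions and omega-regular languages. ICALP 2016.
7. A. Durand-Gasselin, J. Esparza, P. Ganty, R. Majumdar. Model checking parameterized asynchronous shared-memory systems. CAV 2015; arXiv:1505.06588.
8. J. Engelfriet. Iterated stack automata and complexity classes. Information and Computation 95, 1991.
9. J. Esparza, P. Ganty, R. Majumdar. Parameterized verification of asynchronous shared-memory systems. CAV 2013; arXiv:1304.1185.
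10. M. Fortin, A. Muscholl, I. Walukiewicz. Model-checking linear-time properties of parametrized asynchronous shared-memory pushdown systems. CAV 2017; preliminary version arXiv:1606.08707.
11. M. Hague. Parameterised pushdown systems with non-atomic writes. FSTTCS 2011.
12. M. Hague, J. Kochems, C.-H. L. Ong. Unboundedness and downward closures of higher-order pushdown automata. POPL 2016.
13. M. Jurdziński. Small progress measures for solving parity games. STACS 2000.
14. S. La Torre, A. Muscholl, I. Walukiewicz. Safety of parametrized asynchronous shared-memory systems is almost always decidable. CONCUR 2015.
15. R. Majumdar, R. S. Thinniyam, G. Zetzsche. General decidability results for asynchronous shared-memory programs: higher-order and beyond. LMCS 18(4), 2022.
16. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. LMCS 3(3), 2007.
17. R. Valk, M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. Acta Informatica 21, 1985.
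18. I. Walukiewicz. Pushdown processes: games and model-checking. Information and Computation 164, 2001.
19. G. Zetzsche. An approach to computing downward closures. ICALP 2015.

## 6 Appendix

### 6.1 Proofs of Section 4

We prove Proposition 1 by lowering the order one level at a time. This introduces a second player.

A *game* of order $j$ is an order-$j$ machine whose states are divided between Eve and Adam. The owner of the current state picks an enabled rule. Some rules are accepting. Each rule carries a set of *edges* $(i,p,i')$. Here $p\in\{0,\ldots,d\}$ is a *priority*, and $i,i'$ belong to an index set whose size $r$ is the *width*. A *thread* of a play is a sequence of edges $(i_0,p_1,i_1)(i_1,p_2,i_2)\cdots$ carried by consecutive moves, starting anywhere.

The *cost* of a sequence of priorities is the supremum, over odd $p$, of the number of occurrences of $p$ in a factor with maximum $p$. Eve *wins* if, for some $B$, she has a strategy under which:

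- she is never stuck;
- all threads have cost at most $B$;
- every infinite play has infinitely many accepting moves.

A game is *simple* if it has width 1 and exactly one edge per rule. Two games are *equivalent* if Eve wins both or neither.

**Lemma 9.** *A game of size $N$ can be turned into an equivalent simple game of the same order, with size $\mathrm{poly}(N)\,2^{\mathrm{poly}(r,d)}$ and $\mathrm{poly}(r,d)$ priorities. If Adam owns no state, this is preserved.*

*Proof.* Let $L$ be the set of infinite rule sequences that have an infinite thread whose largest recurring priority is odd. A Büchi automaton with $O(r(d+1))$ states accepts $L$. Determinization [16] gives a parity automaton $P$ with $2^{\mathrm{poly}(r,d)}$ states and $\mathrm{poly}(r,d)$ priorities, whose largest recurring priority is odd exactly on $L$. Take the product of the game with $P$, using the priorities of $P$.

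The *profile* of a finite word lists the triples (start, largest priority, end) of the threads that span it, and separately those of the runs of $P$ on it. Profiles form a finite monoid.

Fix $H\ge2$. Suppose that on some finite word a thread, or the run of $P$, has sufficiently large cost. Cut a costly factor at the occurrences of its odd maximum. By the pigeonhole principle and Ramsey's theorem, the word can be written as $ux_1\cdots x_Hz$ so that:

- all $x_a$ have the same idempotent profile;
- $P$ is in the same state at all $H+1$ cuts;
- the costly thread or run makes a loop with odd maximum on each $x_a$.

In either case $ux_1^\omega\in L$. Hence the loop of $P$ on $x_1$ has an odd maximum. Also, the profile of some power of $x_1$ contains a thread triple $(i,p,i)$ with $p$ odd, and this is the common profile. Both loops therefore occur on every $x_a$, and both costs are at least $H$. So a strategy bounds one cost iff it bounds the other. ∎

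**Lemma 10.** *A simple game $\Gamma$ of order $j\ge1$ and size $N$ can be turned into an equivalent game $\Gamma'$ of order $j-1$, with the same priorities, size $2^{\mathrm{poly}(N,d)}$ and width $\mathrm{poly}(N,d)$. If Adam owns no state of $\Gamma$, then size $\mathrm{poly}(N,d)$ and width 2 suffice.*

*Proof.* The *summary* of a sequence of moves consists of its largest priority and a bit telling whether it has an accepting move. Summaries multiply by componentwise maximum, and $p(s)$ denotes the priority in $s$. An *exit* is a pair $e=(q_e,s_e)$ of a state and a summary. For a summary $t$, put $te=(q_e,ts_e)$, and extend this to sets of exits.

A *frame* is the lifetime of one $(j-1)$-stack on the $j$-stack. A $\mathrm{push}_j$ belongs to the old frame, and a $\mathrm{pop}_j$ to the frame it ends. If the current frame ends, its exit *from a given moment* consists of the state after its final pop and the summary of the moves from that moment through that pop.

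*Construction.* A position of $\Gamma'$ is $(q,\sigma,E)$, where $\sigma$ is a $(j-1)$-stack and the *promise* $E$ is a set of exits, initially empty. One further bit disables $\mathrm{pop}_j$ in the bottom frame. The indices are the exits and a special index $\bullet$. In each round, the owner of $q$ picks an enabled rule, with target $q_1$ and summary $t$.

1. If the rule is neither $\mathrm{push}_j$ nor $\mathrm{pop}_j$, it changes $\sigma$ to some $\sigma_1$. Eve picks $E_1$ with $tE_1\subseteq E$, and play moves to $(q_1,\sigma_1,E_1)$. The round has summary $t$ and edges $(te,0,e)$ for $e\in E_1$.
2. If it is $\mathrm{pop}_j$, the round has summary $t$ and play stops. Adam is stuck if $(q_1,t)\in E$, and Eve otherwise.
3. If it is $\mathrm{push}_j$, Eve picks a set $F$ of exits and, for each $e\in F$, a set $E_e$ with $ts_eE_e\subseteq E$. Adam has two options.
   - He *enters* $(q_1,\sigma,F)$. The round has summary $t$ and edges $(ts_ee',\,p(s_{e'}),\,e)$ for $e\in F$ and $e'\in E_e$.
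   - He *skips* to $(q_e,\sigma,E_e)$ for some $e\in F$. The round has summary $ts_e$ and edges $(ts_ee',0,e')$ for $e'\in E_e$.

A round with summary $s$ also has the edge $(\bullet,p(s),\bullet)$, and is accepting if the bit of $s$ is set. These labels go on the last move of the round. Its other moves carry all edges $(i,0,i)$. If Adam owns no state of $\Gamma$, we allow only sets with at most one exit, and use a single index for that exit. The size bounds follow.

*From $\Gamma$ to $\Gamma'$.* Fix a winning strategy with bound $B$. All plays of $\Gamma$ in this part follow it. For a finite play $h$, let the vector $\mu(h)$ give, for each odd $p$, the number of occurrences of $p$ since the last larger priority. Its entries are at most $B$. Let $\le_p$ compare the entries of index at least $p$ lexicographically, highest index first. If $h'$ extends $h$ by moves with maximum $p$, then $\mu(h)\le_p\mu(h')$, and the inequality is strict if $p$ is odd.

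Eve maintains a play $h$ of $\Gamma$ and takes her rules from her strategy. She promises exactly the exits of those extensions of $h$ that end the current frame. For a promised exit $e$, let $\theta(e)$ be the $\le_0$-largest value of $\mu$ at the end of such an extension with exit $e$.

At a push, she defines $F$ in this way for the new frame. For each $e\in F$ she chooses an extension $h_e$ attaining $\theta(e)$, and lets $E_e$ be the promise for $h_e$. If Adam skips with $e$, she continues from $h_e$. These choices are legal, she is never stuck, and the acceptance condition is inherited. If Adam owns no state of $\Gamma$, all her sets have at most one element.

A $\bullet$-thread arises from a factor of $h$ by replacing subfactors by their maxima, so its cost is at most $B$. Every edge $(e,p,e')$ between exits satisfies
$$\theta_{\rm after}(e')\le_p\theta_{\rm before}(e),$$
strictly if $p$ is odd. In case 1 and for skips, this holds because the set of extensions shrinks. For an entering edge $(ts_ee',p(s_{e'}),e)$, extend $h_e$ to a play $h'$ with exit $e'$. Then
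$$\theta_{\rm after}(e)=\mu(h_e)\le_{p(s_{e'})}\mu(h')\le_0\theta_{\rm before}(ts_ee'),$$
and the first inequality is strict for odd priorities. Along a thread factor with odd maximum $p$, the value $\theta$ thus never increases for $\le_p$, and decreases at each occurrence of $p$. The cost is at most $(B+1)^d$.

*From $\Gamma'$ to $\Gamma$.* Fix a winning strategy in $\Gamma'$ with bound $B$. Eve maintains the *contraction* of the actual play. This is the play of $\Gamma'$ that follows her strategy, skips the finished frames, and enters the unfinished ones. When a frame ends, she goes back to its push and skips with its actual exit. This is legal by the following fact.

> (∗) If the current frame eventually ends, its exit from the current moment belongs to the current promise.

To see (∗), use induction on the time at which the frame ends. The final pop passes the test in case 2, because her strategy is winning. The inclusions in case 1 and in the skips carry membership backwards.

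Eve is never stuck. An infinite play has an infinite limit contraction, which enters only the frames that never end. So it has infinitely many accepting moves.

It remains to bound the cost. Let $y$ be a finite factor of a play, with odd maximum $p$. Form the ordered tree whose leaves are the occurrences of $p$ in $y$, and whose inner nodes are the frames containing them, arranged by nesting. Fix a path $f_0,\ldots,f_n,f_{n+1}$ from the root to a leaf. Let $\pi$ be the contraction just before that leaf.

Each left sibling of a node on the path is represented by a round of $\pi$. A round represents at most two of them, namely a push and the frame it creates. All rounds after the first representing round lie within $y$. Their $\bullet$-priority is at most $p$, and equals $p$ if they represent a sibling. So the path has at most $2B+2$ left siblings in total.

If the path has right siblings, let $a$ be least such that $f_{a+1}$ has one. The frames $f_{a+1},\ldots,f_n$ then all end within $y$. For $a<i<n$, let $z_i$ be the part of the play after the end of $f_{i+1}$ up to the end of $f_i$. It lies within $y$, and contains $p$ if $f_{i+1}$ has a right sibling.

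Label each position of $\pi$ inside $f_{a+1}$ by the actual exit of its current frame. By (∗), these labels form a thread. Its priority is the maximum of $z_i$ when it enters $f_{i+1}$, and $0$ elsewhere. So at most $B$ of the $z_i$ contain $p$, and at most $B+2$ nodes on the path have a right sibling.

Every node of the tree therefore has at most $2B+3$ children, and every path has at most $3B+4$ branching nodes. Hence $y$ has at most $(2B+3)^{3B+4}$ occurrences of $p$. ∎

*Proof (of Proposition 1).* View the machine as a game in which Eve owns every state. Counter $i$ gives the edge $(i,1,i)$ on an increment, $(i,2,i)$ on a reset, and $(i,0,i)$ otherwise. Eve wins iff the required run exists.

Apply Lemma 9, then the one-player case of Lemma 10, and then Lemma 9 again. The result is a simple game of order $m-1$, with size $2^{\mathrm{poly}(n)}$ and $\mathrm{poly}(n)$ priorities. Now apply Lemmas 10 and 9 another $m-1$ times. We reach a finite simple game with size $N\le\exp_m(\mathrm{poly}(n))$ and $d\le\exp_{m-1}(\mathrm{poly}(n))$ priorities. Each construction takes time polynomial in its size bound.

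Eve wins this game iff she can avoid being stuck and ensure that infinite plays have infinitely many accepting moves and an even largest recurring priority. Indeed, bounded cost implies the parity condition. Conversely, she can win this $\omega$-regular game with finite memory. Every reachable cycle in the product with her memory then has an even maximum, so the size of the product bounds the cost.

Finally, store the largest priority $p$ seen since the previous accepting move. Emit $p+2$ at accepting moves and $1$ otherwise. This gives an ordinary parity game, which can be solved in time $(Nd)^{O(d)}\le\exp_m(\mathrm{poly}(n))$ [13]. ∎
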